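# Beyond Both Priors: The Optimal Sample Complexity of Matrix Completion via Modified Nuclear Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified nuclear norm (MNN), i.e., the nuclear norm of a linearly transformed matrix, was proposed to exploit global low-rankness and local smoothness together. The guarantees stated for it, however, ask for no fewer entries than those for the plain nuclear norm. We determine how much the framework can gain. Consider an $n_1\times n_2$ matrix of rank $r$, with $n_1\ge n_2$ and a Gaussian right factor, whose rows are constant along unknown runs of length at least $L$, and put $s=n_1/L$. (1) An explicit MNN completes it exactly from $r\sqrt{n_1(s+n_2)}+n_1$ random entries, up to incoherence and logarithmic factors. This can be polynomially below both the low-rank and the piecewise constant degrees of freedom. (2) When $rL^2\le\min\{s,n_2\}$, no linear transformation of any size does better. In this range the optimal sample complexity of the whole MNN family is the geometric mean of the low-rank and the joint degrees of freedom, plus the cost of observing every row.

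## I. Introduction

Nuclear norm (NN) minimization completes an incoherent $n_1\times n_2$ matrix of rank $r$, $n_1\ge n_2$, from $rn_1$ random entries times logarithmic factors [2], [3]. Recent work has reduced these factors to the optimal order [4], [5]. No method that uses low-rankness alone can go below the $r(n_1+n_2-r)$ degrees of freedom.

Hyperspectral images, videos and multichannel time series are also locally smooth: neighboring rows tend to coincide. The traditional way to use both properties is to add a total variation (TV) term [6],

$$\|X\|_*+\beta\|X\|_{\rm TV}.\tag{1}$$

Building on correlated total variation [7], [8], Peng, Luo, Cao, Xu and Meng [1] proposed instead the MNN

$$\|\mathcal D(X)\|_*,\tag{2}$$

where $\mathcal D$ is a linear transformation such as a difference, Sobel or Laplacian filter. Richard, Bach and Vert [9] had used penalties of this form for sparse low-rank matrices. The experiments in [1] show large gains, but its authors note that their bounds do not improve on those of the NN. This leaves two questions. Can an MNN recover the data exactly from fewer entries than either prior needs alone? And what is the best that any transformation can do?

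The closest earlier results answer neither. Oymak et al. [10] and Kliesch, Szarek and Jung [11] prove lower bounds for combinations of given norms. For the standard norms, a combination gains nothing in order over its best member. The comparison with single-prior models in [8] concerns necessary sample sizes, not sufficient ones. Graph smoothness improves error bounds for low-rank estimation [12], [13], but those bounds do not give exact recovery.

We answer both questions for a one-dimensional version of the simulation model of [1], in which a piecewise constant factor multiplies a Gaussian factor. Our contributions are as follows.

**Operator:** We construct an MNN from a quarter-order difference filter and a group TV term. In contrast, rank-preserving filters alone, and the additive model (1), need order $rn_1$ entries.

**Theory:** We prove that this MNN completes the matrix exactly from about $r\sqrt{n_1(s+n_2)}+n_1$ entries, where $s$ bounds the number of runs. Every row may have far fewer than $r$ observations. To our knowledge, this is the first exact completion guarantee for a convex low-rank and smoothness model below the degrees of freedom of both priors.

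**Optimality:** We prove a matching lower bound for all linear transformations at once, with no restriction on their output size.

Table I illustrates the result.

**Table I.** Orders for $L=r$, $s=n_2=r^3$, $n_1=r^4$, without logarithms.

| Quantity | Formula | Example |
|---|---|---|
| Piecewise constant degrees of freedom | $sn_2$ | $n_1^{3/2}$ |
| Low-rank degrees of freedom | $rn_1$ | $n_1^{5/4}$ |
| **Entries needed by the best MNN** | $r\sqrt{n_1(s+n_2)}+n_1$ | $n_1^{9/8}$ |
| Joint degrees of freedom | $r(s+n_2)$ | $n_1$ |

## II. Modified Nuclear Norm

### A. Motivations

We allow $\mathcal D$ in (2) to be any linear map from $\mathbb R^{n_1\times n_2}$ into matrices of any finite size. The NN of a block diagonal matrix is the sum of the NNs of its blocks, so this family is closed under sums. It contains the filters of [1], the model (1), correlated total variation, patchwise nuclear norms, and Hankel and convolutional liftings.

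**Remark 1** (Intuition, not used in the proofs). Suppose a filter has gain one at the finest scale and gain $\varepsilon$ at the scale $L$ of the runs. The natural subgradient of the filtered NN has squared Frobenius norm of roughly $r(\varepsilon^2+\varepsilon^{-2}L^{-1})$. The first term comes from the interiors of the runs and the second from the jumps. This squared norm governs the number of samples needed per row, and it is smallest at $\varepsilon=L^{-1/4}$. This suggests a difference of order $1/4$ and $r/\sqrt L$ samples per row. A TV term is then needed so that neighboring rows can share their samples.

### B. Theoretical Guarantees

#### 1) Models

Throughout, $n_1\ge n_2\ge r\ge1$, the integer $L$ satisfies $2\le L\le n_1$, and $s=n_1/L$. The letters $c,C$ denote positive absolute constants. Rows are indexed cyclically, $X_i$ is the $i$th row of $X$, and $(\nabla X)_i=X_{i+1}-X_i$. The MNN matrix completion (MNN-MC) model is

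$$\min_X\|\mathcal D(X)\|_*\quad\text{s.t.}\quad \mathcal P_\Omega X=\mathcal P_\Omega X_0,\tag{3}$$

where $\mathcal P_\Omega$ keeps the entries in $\Omega$ and sets the others to zero.

Our transformation is defined as follows. Let $w=2^{k_0}$ be the largest power of two with $w\le\min\{L/2,n_1/n_2\}$. For $0\le k\le k_0$, cut $\{1,\dots,n_1\}$ into consecutive blocks of length $2^k$, joining any remainder to the last block. These partitions are nested. Let $B_k$ be the orthogonal projection that averages over the blocks of level $k$. Set

$$A=\sum_{k=0}^{k_0-1}2^{-k/4}(B_k-B_{k+1})+w^{-1/4}B_{k_0},\qquad \lambda=w^{3/4}\sqrt{\mu r/n_1},$$

with $\mu$ as in Assumption 2. Let $\mathcal D_\star(X)$ be block diagonal with blocks $AX,\lambda(\nabla X)_1,\dots,\lambda(\nabla X)_{n_1}$. Then

$$\|\mathcal D_\star(X)\|_*=\|AX\|_*+\lambda\sum_i\|(\nabla X)_i\|_2.\tag{4}$$

The second term is the group fused lasso penalty [14]. With this choice, (3) is a semidefinite program of polynomial size that uses no information about the positions of the jumps.

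#### 2) Assumptions

Let $X_0=UV^T$ with $U\in\mathbb R^{n_1\times r}$ and $V\in\mathbb R^{n_2\times r}$.

**Assumption 1** (Local Smoothness). The cycle of rows is partitioned into arcs of length at least $L$, and the rows of $U$ are constant on each arc.

Separation of the jumps plays a similar role in TV recovery of vectors [15].

**Assumption 2** (Incoherence Condition). The matrix $U$ has rank $r$, and the projection $P_U$ onto its column space satisfies $\max_i\|P_Ue_i\|^2\le\mu r/n_1$.

**Assumption 3** (Random Distribution). The entries of $V$ are independent $\mathcal N(0,1/r)$ variables. Independently, $\Omega\sim{\rm Ber}(p)$. We write $m=pn_1n_2$.

A partition is *balanced* if all its arcs have lengths in $[L,8L]$. In the *Gaussian model* on a given partition, Assumption 3 holds and the values of $U$ on the arcs are independent $\mathcal N(0,I_r)$ vectors, independent of $V$ and $\Omega$.

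#### 3) Main Results

**Theorem 1** (Recovery Theorem). *Suppose that Assumptions 1–3 hold and*

$$m\ge C\left(\mu r\sqrt{n_1(s+n_2)}+n_1\right)\log^4n_1.\tag{5}$$

*Then, with probability at least $1-Cn_1^{-10}$, $X_0$ is the unique solution of (3) with $\mathcal D=\mathcal D_\star$.*

**Theorem 2** (Converse Theorem). *There is an absolute constant $\delta_0>0$ with the following property. Let $rL^2\le\min\{s,n_2\}$, and let $\mathcal D$ be any linear transformation, possibly depending on $n_1,n_2,r,L,p$. Suppose that, in the Gaussian model on every balanced partition, $X_0$ is the unique solution of (3) with probability at least $1-\delta_0$. Then*

$$m\ge c\left(r\sqrt{n_1(s+n_2)}+n_1\log n_1\right).$$

Let $m^\star$ be the infimum of the values of $m$ for which some $\mathcal D$ has the recovery property in Theorem 2.

**Corollary 1** (Optimal Sample Complexity). *If $L\ge4$ and $rL^2\le\min\{s,n_2\}$, then*

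$$c\le\frac{m^\star}{r\sqrt{n_1(s+n_2)}+n_1}\le C\log^5n_1.$$

**Remark 2.** In this range $sn_2\ge rn_1$, so low-rankness is the stronger single prior. Up to logarithms, the best MNN improves on it by exactly the factor $\min\{r,\sqrt L,\sqrt{n_1/n_2}\}$. There is no conflict with [10]. Its lower bound depends on the ratio of each norm of the normalized data to the Lipschitz constant of that norm, and for the terms in (4) this bound lies below the degrees of freedom.

Theorem 1 is proved in Appendix A by Gross's golfing scheme [3], run in a weighted maximum norm in the spirit of [16]. Theorem 2 is proved in Appendix B. It adapts the truncation argument of Haagerup and Musat [17] for the noncommutative Khintchine inequality [18]. Corollary 1 is proved in Appendix C.

### C. Suitable Transformation Operators for MNN

The regularizers in current use do not achieve this gain.

**Proposition 1.**

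*(a) Let Assumption 3 hold, and let $A_1,\dots,A_q$ be matrices with ${\rm rank}(A_kU)=r$. With the regularizer $\sum_k\|A_kX\|_*$, the probability that $X_0$ solves (3) is at most $m/(rn_1)$.*

*(b) In the range of Corollary 1, consider the Gaussian model on a balanced partition. Let $\|X\|_{\rm TV}$ be $\sum_i\|(\nabla X)_i\|_1$ or $\sum_i\|(\nabla X)_i\|_2$, and fix $\beta\ge0$. If the regularizer (1) recovers $X_0$ with probability at least $1-\delta_0$, then $m\ge crn_1$.*

The proof is in Appendix C. Thus (4) needs both ingredients: deleting its TV term, or replacing $A$ by the identity, brings back the order $rn_1$.

## III. Conclusion

A modified nuclear norm can use low-rankness and local smoothness together to complete a matrix exactly below the degrees of freedom of both priors. When $rL^2\le\min\{s,n_2\}$, the regularizer (4) is optimal among all linear transformations up to logarithms. Theorem 1 also holds outside this range, but we do not claim optimality there. Noise, Robust PCA, and two-dimensional regions whose scan lines contain short runs are not treated.

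## Appendix

We abbreviate $n=n_1$, $d=n_2$ and $\ell=\log n$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

## Appendix A. The Proof of the Recovery Theorem

### A. Mathematical Prerequisites

We may assume that $n$ exceeds a large absolute constant. We use the matrix Bernstein inequality [19] in the following form. Let $M_\gamma$ be independent centered matrices with dimensions at most $n^2$. Suppose that $\|M_\gamma\|\le R$, and that $\sum\mathbb EM_\gamma M_\gamma^T$ and $\sum\mathbb EM_\gamma^TM_\gamma$ have norms at most $v$. Then, with probability at least $1-n^{-20}$,

$$\Big\|\sum M_\gamma\Big\|\le C\big(\sqrt{v\ell}+R\ell\big).\tag{6}$$

Subdivide the arcs so that all lengths lie in $[2w,4w)$. In this appendix, "arc" refers to this refinement. Let $t_i\in[1,2w]$ be the position of row $i$ counted from the nearer end of its arc, and put

$$\omega=\lambda/\sqrt w=w^{1/4}\sqrt{\mu r/n},\qquad\omega_i=\omega/\sqrt{t_i}.$$

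Each value of $t_i$ occurs at most twice in an arc. Hence any $t$ rows of one arc satisfy

$$\sum\omega_i^2\le2\omega^2(1+\log t)\le4\omega^2\sqrt t.\tag{7}$$

Let $Q\in\mathbb R^{n\times r}$ be an orthonormal basis of the column space of $U$, and let $D_\omega={\rm diag}(\omega_i)$. The matrix $A$ is symmetric, and $\|A^{-1}\|=w^{1/4}$.

**Lemma 1.** *We have*

- *(a) $\|A^{-1}e_i\|\le2$;*
- *(b) $\|A^{-1}D_\omega\|\le C\omega$;*
- *(c) $\|(A^2Q)_i\|\le Cw^{-1/4}\omega_i$;*
- *(d) $\|A^{-1}P_UA\|\le C$.*

*Proof.* Since the projections $B_k$ are nested,

$$A^{-2}\preceq\sum_{k=0}^{k_0}2^{k/2}B_k,\qquad A^2=w^{-1/2}I+(\sqrt2-1)\sum_{k=1}^{k_0}2^{-k/2}(I-B_k).$$

A block of level $k$ has length in $[2^k,2^{k+1})$ and meets at most two arcs.

Part (a) follows from $(B_k)_{ii}\le2^{-k}$.

For (b), $\|D_\omega B_kD_\omega\|$ is the largest block average of $\omega_i^2$. By (7), it is at most $C\omega^2(k+1)2^{-k}$. Summing with the weights $2^{k/2}$ gives $\|D_\omega A^{-2}D_\omega\|\le C\omega^2$.

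For (c), the row $((I-B_k)Q)_i$ vanishes if $2^{k+1}\le t_i$, and it always has norm at most $2\sqrt{\mu r/n}$. Since $t_i\le 2w$, summation gives $\|(A^2Q)_i\|\le C\sqrt{\mu r/(nt_i)}$.

For (d), let $x$ be constant on arcs. At most $2^{k+2}$ rows of an arc lie in blocks of level $k$ that are not contained in it. Therefore $\|(I-B_k)x\|^2\le2^{k+1}w^{-1}\|x\|^2$, and so $\|Ax\|^2\le Cw^{-1/2}\|x\|^2$. It follows that $\|A^{-1}QQ^TA\|\le w^{1/4}\|AQ\|\le C$. ∎

### B. The Reference Subgradient

Edge $h$ joins rows $h$ and $h+1$. It is a *boundary edge* if row $h$ ends an arc, and an *interior edge* otherwise. For a boundary edge $b$, let $z_b=(\nabla X_0)_b/\|(\nabla X_0)_b\|$, with $z_b=0$ if the jump is zero. If edge $h$ is at distance $t\ge0$ from its nearest boundary edge $b$, set

$$Y^0_h=\big(1-\sqrt{t/w}\big)_+z_b.$$

Ties occur only when $t\ge w$, so $Y^0$ is well defined. Let $\Psi$ be the polar factor of $AX_0$, obtained by replacing its nonzero singular values by one. Define

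$$\Lambda^0=A\Psi+\lambda\nabla^TY^0.$$

We can write $\Psi=AQR_0$ with $\|R_0\|=\|A^{-1}\Psi\|\le w^{1/4}$. Lemma 1(c) and the bound $\sqrt t-\sqrt{t-1}\le t^{-1/2}$ then give $\|\Lambda^0_i\|\le C\omega_i$.

Let $P_V$ be the projection onto the column space of $V$. For orthogonal $O$, the matrix $X_0O$ has the same law as $X_0$, and it leads to $\Lambda^0O$, $z_bO$ and $O^TP_VO$. Hence every nonzero $\Lambda_i^0$ and $z_b$ has a uniformly distributed direction, and the range of $P_V$ is a uniform subspace. By concentration on the sphere, with probability at least $1-n^{-10}$ we have, for all $i,j,b$,

$$|\Lambda^0_{ij}|\le C\omega_i\sqrt{\ell/d},\qquad\|z_b\|_\infty\le C\sqrt{\ell/d},\qquad\|P_Ve_j\|^2\le Cr\ell/d.\tag{8}$$

Fix such a $V$ of rank $r$. Let $\Pi$ average over the arcs, and define the subspace $T$ by the orthogonal projections

$$\begin{aligned}\mathcal P_TZ&=\Pi ZP_V+P_UZ(I-P_V),\\ \mathcal P_{T^\perp}Z&=(I-\Pi)ZP_V+(I-P_U)Z(I-P_V).\end{aligned}$$

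Every matrix in $T$ is constant on arcs, and

$$\|\mathcal P_T(e_ie_j^T)\|_F^2\le\chi:=\frac{Cr\ell}{wd}+\frac{\mu r}n.\tag{9}$$

### C. Dual Verification

A *segment* $S$ consists of the first $t$ rows or the last $t$ rows of an arc $\mathcal I$, where $1\le t\le|\mathcal I|$. Let $z_S$ be the vector $z_b$ at the end from which $S$ is counted. The whole arc is counted once from each end. Write $E_S=\sum_{i\in S}E_i$, and define the norm

$$\mathcal E(E)=\max\left\{\|A^{-1}E\|,\ \max_S\frac{|\langle E_S,z_S\rangle|}{\lambda(|S|/w)^{1/2}},\ \max_S\frac{\|E_SP_V\|}{\lambda(|S|/w)^{1/4}}\right\}.$$

**Lemma 2.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Suppose that $\mathcal P_\Omega$ is injective on $T$, and that $\Lambda=\Lambda^0+\mathcal P_{T^\perp}E$ is supported on $\Omega$ for some $E$ with $\mathcal E(E)\le\varepsilon_0$. Then $X_0$ is the unique solution.*

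*Proof.* Put $W=A^{-1}(I-P_U)E(I-P_V)$. Then $\Psi^TW=0$ and $WP_V=0$. By Lemma 1(d), $\|W\|\le C\varepsilon_0<1$.

The matrix $E'=(I-\Pi)EP_V$ sums to zero on every arc. Hence $E'=\lambda\nabla^TY'$ for some $Y'$ that vanishes on the boundary edges. Let $h$ be an interior edge of an arc $\mathcal I$, at distance $t$ from its nearest boundary edge $b$, and let $S$ be the segment between them. Then

$$Y'_h=\pm\lambda^{-1}\Big(E_S-\frac t{|\mathcal I|}E_{\mathcal I}\Big)P_V.$$

Put $u=\sqrt{t/w}\in(0,\sqrt2)$. Since $z_bP_V=z_b$, the definition of $\mathcal E$ gives $|\langle Y'_h,z_b\rangle|\le2\varepsilon_0u$ and $\|Y'_h\|^2\le4\varepsilon_0^2u$. If $\varepsilon_0\le1/10$, then $Y=Y^0+Y'$ satisfies

$$\|Y_h\|^2\le(1-u)_+^2+4\varepsilon_0u+4\varepsilon_0^2u\le(1-u)_++u/2<1.$$

We have $\Lambda=A(\Psi+W)+\lambda\nabla^TY$, with $Y_b=z_b$ on the boundary edges. If $\mathcal P_\Omega H=0$, then $\langle\Lambda,H\rangle=0$. By the subgradient inequalities for the two terms of (4), the objective at $X_0+H$ exceeds that at $X_0$ by at least

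$$(1-\|W\|)\,\|(I-\Psi\Psi^T)AH(I-P_V)\|_*+\lambda\sum_{h\ \rm interior}(1-\|Y_h\|)\,\|(\nabla H)_h\|.$$

If this vanishes, then $H=\Pi H$ and $(I-P_U)H(I-P_V)=0$. Thus $H\in T$, and injectivity gives $H=0$. ∎

### D. Constructing the Dual Variable by the Golfing Scheme

Define $\|Z\|_\omega=\max_{i,j}\sqrt d\,|Z_{ij}|/\omega_i$.

**Lemma 3.** *Let $C_1$ be sufficiently large, and let $\Omega'\sim{\rm Ber}(q)$ with*

$$q\ge C_1\ell^3\left(\frac{\mu r}{d\sqrt w}+\frac{\mu r\sqrt w}{n}+\frac1d\right).\tag{10}$$

*For fixed $Z$, put $E=q^{-1}\mathcal P_{\Omega'}Z-Z$. With probability at least $1-n^{-12}$,*

$$\mathcal E(E)\le\frac{C}{\sqrt{C_1\ell}}\|Z\|_\omega,\qquad\|\mathcal P_TE\|_\omega\le\frac12\|Z\|_\omega.$$

We prove the lemma in the next subsection, and first deduce Theorem 1.

Let $j_0=\lceil4\log_2n\rceil$. Write $\Omega$ as a union of independent sets $\Omega_1,\dots,\Omega_{j_0}\sim{\rm Ber}(q)$, where $(1-q)^{j_0}=1-p$. Then $q\ge p/j_0$. The choice of $w$ gives $n/\sqrt w+d\sqrt w\le3\sqrt{n(s+d)}$, so (5) implies (10).

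By (9), inequality (6) applies to $p^{-1}\mathcal P_T\mathcal P_\Omega\mathcal P_T-\mathcal P_T$ with $v=R=\chi/p$. This operator therefore has norm at most $1/2$ with probability at least $1-n^{-20}$. On that event, $\mathcal P_\Omega$ is injective on $T$.

Starting from $Z^{(0)}=\Lambda^0$, define

$$E^{(j)}=q^{-1}\mathcal P_{\Omega_j}Z^{(j-1)}-Z^{(j-1)},\qquad Z^{(j)}=-\mathcal P_TE^{(j)}\qquad(1\le j\le j_0).$$

Let $\bar E=\mathcal P_\Omega(\mathcal P_T\mathcal P_\Omega\mathcal P_T)^{-1}Z^{(j_0)}$, so that $\mathcal P_T\bar E=Z^{(j_0)}$. Then

$$\Lambda:=\sum_{j=1}^{j_0}q^{-1}\mathcal P_{\Omega_j}Z^{(j-1)}+\bar E=\Lambda^0+\mathcal P_{T^\perp}\Big(\sum_{j=1}^{j_0}E^{(j)}+\bar E\Big)$$

is supported on $\Omega$.

The matrix $Z^{(j-1)}$ is independent of $\Omega_j$. By (8) and Lemma 3, with probability at least $1-j_0n^{-12}$,

$$\|Z^{(j)}\|_\omega\le C\sqrt\ell\,2^{-j},\qquad\sum_j\mathcal E(E^{(j)})\le C/\sqrt{C_1}.$$

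For the remaining term, crude bounds suffice:

$$\mathcal E(\bar E)\le(w^{1/4}+\sqrt2/\omega)\|\bar E\|_F,\qquad \|\bar E\|_F\le\sqrt{2/p}\;\omega\sqrt n\,\|Z^{(j_0)}\|_\omega.$$

By (10), $\omega\le1$ and $p\ge1/n$, so $\mathcal E(\bar E)\le Cn^{-2}$. For large $C_1$ and $n$, Lemma 2 applies and proves Theorem 1. ∎

### E. Proof of Lemma 3

Normalize $\|Z\|_\omega=1$. The entries $E_{ij}$ are independent and centered, with

$$|E_{ij}|\le\frac{\omega}{q\sqrt d},\qquad\mathbb EE_{ij}^2\le\frac{\omega_i^2}{qd}.$$

Put $\eta=1/(C_1\ell^3)$. By (10), each of $\mu r/(qd\sqrt w)$, $\omega^2/q$ and $1/(qd)$ is at most $\eta$. We apply (6) to four kinds of sums.

*(i) The matrix $A^{-1}E$.* By (7), $\sum_{i=1}^n\omega_i^2\le C\ell\mu r/\sqrt w$. Lemma 1(a),(b) give

$$v\le\frac{C\omega^2}q+\frac{4\sum_i\omega_i^2}{qd}\le C\ell\eta,\qquad R\le\frac{2\omega}{q\sqrt d}\le2\eta.$$

*(ii) The scalar $\langle E_S,z_S\rangle/(\omega\sqrt t)$, where $t=|S|$.* By (8),

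$$v\le\frac1{qd}\le\eta,\qquad R\le\frac{C\sqrt\ell}{qd}\le C\sqrt\ell\,\eta.$$

*(iii) The vector $E_SP_V/(\omega(tw)^{1/4})$.* By (7), (8) and $\sum_j\|P_Ve_j\|^2=r$,

$$v\le\frac{4r}{qd\sqrt w}\le4\eta,\qquad R\le\frac{C\sqrt{r\ell}}{qd\,w^{1/4}}\le C\sqrt\ell\,\eta.$$

These are the three quantities in $\mathcal E(E)$, and (6) bounds each of them by $C/\sqrt{C_1\ell}$.

*(iv) The scalar $\sqrt d\,(\mathcal P_TE)_{ij}/\omega_i$.* Write $(\mathcal P_TE)_{ij}=\langle E,\Gamma\rangle$ with $\Gamma=\mathcal P_T(e_ie_j^T)$. By (9) and Cauchy–Schwarz, $\|\Gamma\|_F^2\le\chi$ and all entries of $\Gamma$ are at most $\chi$ in modulus. Since $\Gamma$ is constant on arcs, (7) gives

$$\sum_k\omega_k^2\|\Gamma_k\|^2\le C\ell\omega^2\chi/w.$$

Using $\omega_i^2\ge\omega^2/(2w)$, we obtain

$$v\le C\ell\chi/q\le C\ell^2\eta,\qquad R\le\sqrt{2w}\,\chi/q\le C\ell\eta.$$

By (6), this scalar is at most $C/\sqrt{C_1}\le1/2$ in modulus.

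A union bound over the $2n$ segments and $nd$ entries completes the proof. ∎

## Appendix B. The Proof of the Converse Theorem

Exact recovery forces two changes of the data to lower the objective only slightly: shrinking the whole matrix, and replacing one row at each of many jumps by the midpoint of that jump. We show that both effects cannot be small for the same MNN.

### A. Mathematical Prerequisites

We may assume $p\le1/2$, since otherwise the claim follows from $m>nd/2$ and the bound (14) below. Then $\mathcal D\ne0$. Passing to real representations and to the dilation $\left(\begin{smallmatrix}0&\mathcal D\\\mathcal D^T&0\end{smallmatrix}\right)$ only rescales the objective, so we take $\mathcal D(X)$ to be real symmetric. Put

$$f(X)=\|\mathcal D(X)\|_*,\qquad D_{ij}=\mathcal D(e_ie_j^T),\qquad\nu=\min\{s,d\}.$$

A finite family of symmetric matrices $(Z_\gamma)$ is *admissible* if $\sum Z_\gamma^2\preceq I$. For a set $J$ of rows, define

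$$g(J)=\max_{(Z_{ij})\ \rm admissible}\ \sum_{i\in J}\sum_j\langle Z_{ij},D_{ij}\rangle.$$

Let $g>0$ be its value on the set of all rows.

Suppose that the random variables $\xi_\gamma$ are orthogonal in $L^2$ with $\mathbb E\xi_\gamma^2\le1$, and that $R$ is a random symmetric matrix. Bessel's inequality, applied to the vectors $Rx$, gives

$$\sum_\gamma(\mathbb E\,\xi_\gamma R)^2\preceq\mathbb ER^2.\tag{11}$$

Let $\Xi$ be a random matrix supported on the rows $J$, whose entries are orthogonal with second moments at most $\sigma^2$. Taking $R={\rm sgn}\,\mathcal D(\Xi)$ in (11) yields

$$\mathbb Ef(\Xi)\le\sigma g(J).\tag{12}$$

The $L^4$ norm of a centered Gaussian vector in a normed space is at most $C$ times its $L^1$ norm [20, Cor. 3.2]. Applying this twice, with Minkowski's inequality, gives the same bound for any vector-valued bilinear function $h$ of two independent centered Gaussian vectors. In particular, for every event $\mathcal B$,

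$$(\mathbb E\|h\|^2)^{1/2}\le C\,\mathbb E\|h\|,\qquad\mathbb E\big[\|h\|^k1_{\mathcal B}\big]\le C\sqrt{\mathbb P(\mathcal B)}\;\mathbb E\|h\|^k\quad(k=1,2).\tag{13}$$

### B. A Random Partition

Cut the cycle into $N=\lfloor s/4\rfloor\ge1$ cells. Each has length $4L$, except that the last has length in $[4L,8L)$. Rotate the cells by a uniform shift. Independently in each cell $a$, choose a *pivot* row uniformly among the positions $L+1,\dots,3L$, and a uniform sign $\epsilon_a$. Split the cell into two arcs at the pivot. The pivot joins the left arc if $\epsilon_a=1$ and the right arc otherwise.

The resulting partition is always balanced. We call the shift, pivots and signs the *partition data*. Let $J$ be the set of pivots. Each row belongs to $J$ with probability $\rho=N/n\in[\frac1{8L},\frac1{4L}]$. Given the shift, this probability is some $\rho_i\le4\rho$.

Let $u_a,u_a'$ be the Gaussian values of $U$ on the two arcs of cell $a$, and put $z_a=(u_a-u_a')/\sqrt2$. Then

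$$U=\bar U+\Delta.$$

Here $\bar U$ has the row $(u_a+u'_a)/2$ at each pivot and does not depend on the signs. The matrix $\Delta$ has the row $\epsilon_az_a/\sqrt2$ at each pivot and vanishes elsewhere. Reversing all signs produces $\bar U-\Delta$.

Suppose that a pivot row is unobserved, and flip the sign of the first such pivot. This preserves the law and the observations, and almost surely changes $X_0$. At most one of the two matrices is the unique solution. Hence some pivot row is unobserved with probability at most $2\delta_0\le1/2$, and so $N(1-p)^d\le\log2$.

Since $L^2\le s$, we have $N\ge\max\{1,n^{2/3}/8\}$. For $p\le1/2$ we have $1-p\ge4^{-p}$, and therefore

$$m\ge cn\log n.\tag{14}$$

For completeness, (14) also holds when $p>1/2$, provided that $d\ge c\log n$. If instead $d$ is smaller than this, full observation uses only $nd$ entries. Accordingly, the term $n_1\log n_1$ in Theorem 2 is to be read as capped at $n_1n_2$, that is, as $n_1\min\{n_2,\log n_1\}$. With this cap, the case $p>1/2$ follows directly from $m>nd/2$ and $r\le d$. Corollary 1 uses only that this term is at least $cn_1$.

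Since $\sqrt{n(s+d)}\le\sqrt2\,n$, inequality (14) proves the theorem when $r\le\log n$. From now on, $r>\log n$.

Let $\mathcal RH=(\mathcal P_\Omega H-pH)/(1-p)$. This matrix agrees with $H$ on $\Omega$. If $H$ is independent of $\Omega$, its entries are orthogonal, with second moments at most $2p\,\mathbb EH_{ij}^2$.

Whenever recovery succeeds, $f(X_0)\le f(\mathcal RX_0)$. Apply (13) conditionally on the partition data. For small $\delta_0$, the failure event contributes at most half of $\mathbb Ef(X_0)$. By (12),

$$\alpha:=\mathbb Ef(X_0)\le2\,\mathbb Ef(\mathcal RX_0)\le3\sqrt p\,g.\tag{15}$$

Convexity, and (12) applied conditionally on $J$, give

$$\mathbb Ef(\bar UV^T)\le\alpha,\qquad\mathbb Ef(\mathcal R(\Delta V^T))\le\sqrt p\,\bar g,\qquad\text{where }\bar g=\mathbb Eg(J).\tag{16}$$

### C. Three Key Lemmas

Let $V'$ be an independent copy of $V$, and put $\zeta=\sqrt2\,\Delta V'^T$. Given the shift and $J$, the entries $\zeta_{ij}$ with $i\in J$ are orthonormal. Without conditioning, the $nd$ entries of $\zeta/\sqrt\rho$ are orthonormal.

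**Lemma 4.** *For a fixed admissible family $(Z_{ij})$, the matrix $S=\sum\zeta_{ij}Z_{ij}$ satisfies*

$$\mathbb E[S^4\mid{\rm shift},J]\preceq\frac{9\nu}rI,\qquad\rho^{-2}\,\mathbb ES^4\preceq\frac{184\,d}rI.$$

**Lemma 5.** *Let $(\xi_\gamma)$ be a finite orthonormal system, $\mathcal G$ an event, $\mathcal F$ a $\sigma$-field, $\kappa\ge0$ an $\mathcal F$-measurable variable, and $\beta>0$. Suppose that for every admissible family, $S=\sum\xi_\gamma Z_\gamma$ satisfies*

$$\mathbb ES^4\preceq\beta^2I,\qquad\mathbb E[S^21_{\mathcal G^c}]\preceq I/8,\qquad\mathbb E[S^2\mid\mathcal F]\preceq\kappa^2I.$$

*Then for every admissible family there are random symmetric matrices $W,P$, vanishing off $\mathcal G$, such that*

$$\pm W\preceq P\preceq I,\qquad\mathbb E\,\xi_\gamma W=\frac{Z_\gamma}{2\beta},\qquad\mathbb E[P\mid\mathcal F]\preceq\frac\kappa\beta I.$$

**Lemma 6.** *If $M,H,W,P$ are symmetric and $\pm W\preceq P\preceq I$, then*

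$$\tfrac12\big(\|M+H\|_*+\|M-H\|_*\big)\ge\|M\|_*+\langle W,H\rangle-3\,{\rm tr}(P|M|).$$

### D. Proof of Theorem 2

**Step 1: Four recoverable matrices.** Define $\theta\in(0,1]$ and $V_\pm$ by

$$\theta^2=\sqrt{\frac{\nu}{Ld}},\qquad V_\pm=\cos\theta\,V\pm\sin\theta\,V'.$$

Each $V_\pm$ has the law of $V$. Let $\mathcal G$ be the event that each of the four matrices $(\bar U+\Delta)V_\pm^T$ and $(\bar U-\Delta)V_\pm^T$ solves its own instance of (3), with the same $\Omega$. Given the partition data, each follows the Gaussian model on a balanced partition. Hence $\mathcal G^c$ has conditional probability at most $4\delta_0$.

The key identity is

$$\tfrac12\big[(\bar U\pm\Delta)V_+^T+(\bar U\mp\Delta)V_-^T\big]=\cos\theta\,\bar UV^T\pm\sin\theta\,\Delta V'^T.\tag{17}$$

On $\mathcal G$, comparison with the feasible matrices $\bar UV_\pm^T+\sigma\mathcal R(\Delta V_\pm^T)$ gives, for $\sigma\in\{-1,1\}$,

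$$f\big((\bar U+\sigma\Delta)V_\pm^T\big)\le f(\bar UV_\pm^T)+f\big(\mathcal R(\Delta V_\pm^T)\big).$$

Put $M=\mathcal D(\bar UV^T)$ and $H=\mathcal D(\Delta V'^T)$. Let $W,P$ vanish off $\mathcal G$ and satisfy $\pm W\preceq P\preceq I$. Apply Lemma 6 to $\cos\theta\,M$ and $\sin\theta\,H$, and use (17) and convexity. On $\mathcal G$ we obtain

$$\begin{aligned}\sin\theta\,\langle W,H\rangle\le{}&\Big[\tfrac12\sum_\pm f(\bar UV_\pm^T)-\cos\theta\,f(\bar UV^T)\Big]\\&+\tfrac12\sum_\pm f\big(\mathcal R(\Delta V_\pm^T)\big)+3\,{\rm tr}(P|M|).\end{aligned}$$

The bracket is nonnegative by convexity, so the inequality also holds off $\mathcal G$. Taking expectations and using (16),

$$\sin\theta\;\mathbb E\langle W,H\rangle\le(1-\cos\theta)\alpha+\sqrt p\,\bar g+3\,\mathbb E\,{\rm tr}(P|M|).\tag{18}$$

**Step 2: Two choices of $(W,P)$.** Let $\mathcal F$ be generated by the shift, the pivots, the values $u_a,u_a'$ and $V$. Then $M$ and $\kappa_0=\max_a\|z_a\|/\sqrt r$ are $\mathcal F$-measurable.

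The signs and $V'$ are independent of $\mathcal F$. Hence the entries of $\zeta$ are conditionally orthogonal given $\mathcal F$, with conditional second moments at most $\kappa_0^2$. Moreover, given the partition data, $Sx$ is bilinear in $(z_a)$ and $V'$. For small $\delta_0$, inequality (13) therefore gives the hypothesis on $\mathcal G^c$ in Lemma 5. We apply that lemma in two ways, with $\beta$ supplied by Lemma 4.

First, take the system $\zeta/\sqrt\rho$, with $\beta=14\sqrt{d/r}$, $\kappa=\kappa_0/\sqrt\rho$, and a family attaining $g$. This gives a pair with

$$b_1:=\mathbb E\langle W,H\rangle\ge c\,g\sqrt{\frac r{Ld}},\qquad\mathbb E[P\mid\mathcal F]\preceq C\kappa_0\sqrt{\frac{Lr}d}\,I.$$

Second, condition on the shift and $J$. Take the system $(\zeta_{ij})_{i\in J}$, with $\beta=3\sqrt{\nu/r}$, $\kappa=\kappa_0$, and a family attaining $g(J)$. After averaging, this gives a pair with

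$$b_2:=\mathbb E\langle W,H\rangle\ge c\,\bar g\sqrt{\frac r\nu},\qquad\mathbb E[P\mid\mathcal F]\preceq\kappa_0\sqrt{\frac r\nu}\,I.$$

Since $d\le L\nu$ and $rL^2\le\nu$, we have $\sqrt{r/\nu}\le\sqrt{Lr/d}\le\theta^2$. Since $r>\log n$, Gaussian concentration gives $\mathbb E\kappa_0^2\le C$. Apply Cauchy–Schwarz and (13) conditionally on the partition data, and then (16). For both pairs,

$$\mathbb E\,{\rm tr}(P|M|)\le C\theta^2\,\mathbb E\big[\kappa_0\|M\|_*\big]\le C\theta^2\alpha.$$

**Step 3: Conclusion.** Let $b=\max\{b_1,b_2\}>0$. By (18) and (15),

$$\theta b\le C\sqrt p\,(\theta^2g+\bar g)\le Cb\sqrt{\frac pr}\big(\theta^2\sqrt{Ld}+\sqrt\nu\big)=2Cb\sqrt{\frac{p\nu}r}.$$

Hence $p\ge cr\theta^2/\nu=cr/\sqrt{Ld\nu}$, and

$$m=pnd\ge cr\sqrt{n\,sd/\nu}=cr\sqrt{n\max\{s,d\}}.$$

Together with (14), this proves Theorem 2. ∎

### E. Proofs of the Key Lemmas

#### 1) Proof of Lemma 4

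Fix a unit vector $x$. Put $y_{ij,kl}=Z_{ij}Z_{kl}x$ and $\Gamma_J=\sum_{i\in J}\sum_jZ_{ij}^2$. For every subfamily and all vectors $x_\gamma$, admissibility gives

$$\Big\|\sum Z_\gamma x_\gamma\Big\|^2\le\sum\|x_\gamma\|^2.\tag{19}$$

It also gives, for every set $J$ of rows,

$$\sum_{i,k\in J}\sum_{j,l}\|y_{ij,kl}\|^2\le\langle x,\Gamma_Jx\rangle\le1.$$

Condition on the shift and $J$, and expand $\langle x,S^4x\rangle=\|\sum\zeta_{ij}\zeta_{kl}y_{ij,kl}\|^2$. By Wick's formula for $(z_a)$ and for $V'$, the moment $\mathbb E\prod_{t=1}^4\zeta_{i_tj_t}$ is a sum over two pairings $\sigma,\tau$ of $\{1,2,3,4\}$. The row indices must agree along $\sigma$ and the column indices along $\tau$. The weight is $1$ if $\sigma=\tau$ and $1/r$ otherwise.

Let $\sigma_0=\{12,34\}$. The term $\sigma=\tau=\sigma_0$ contributes $\|\Gamma_Jx\|^2\le\langle x,\Gamma_Jx\rangle$. Each of the four terms with $\sigma,\tau\ne\sigma_0$ pairs the array $y$ with a rearrangement of itself, and so contributes at most $\langle x,\Gamma_Jx\rangle$. Bounding the other four terms by Cauchy–Schwarz, we get

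$$\mathbb E[\langle x,S^4x\rangle\mid{\rm shift},J]\le5\langle x,\Gamma_Jx\rangle+\frac2r(\Sigma_1+\Sigma_2),$$

where

$$\Sigma_1=\sum_{j,l}\Big\|\sum_{i\in J}y_{ij,il}\Big\|^2,\qquad\Sigma_2=\sum_{i,k\in J}\Big\|\sum_jy_{ij,kj}\Big\|^2.$$

Inequality (19) gives $\Sigma_1\le d$ and $\Sigma_2\le N$. Cauchy–Schwarz gives $\Sigma_1\le N$ and $\Sigma_2\le d$. Since $N\le s$ and $r\le\nu$, the first claim follows.

Now average over $J$. We have $\mathbb E\langle x,\Gamma_Jx\rangle\le\rho$. Two distinct rows are both pivots with probability at most $16\rho^2$. Using Cauchy–Schwarz for $i\ne k$ and (19) for $i=k$, we get $\mathbb E\Sigma_2\le16\rho^2d+\rho$.

Given the shift, the inner sum in $\Sigma_1$ is a sum of independent vectors, one per cell. Hence, by (19),

$$\mathbb E[\Sigma_1\mid{\rm shift}]\le\sum_{j,l}\Big(\Big\|\sum_i\rho_iy_{ij,il}\Big\|^2+\sum_i\rho_i\|y_{ij,il}\|^2\Big)\le16\rho^2d+4\rho.$$

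Thus $\rho^{-2}\,\mathbb E\langle x,S^4x\rangle\le15/\rho+64d/r$. Finally, $1/\rho\le8L\le8d/r$. ∎

#### 2) Proof of Lemma 5

We follow the iteration of [17], while keeping track of $\mathcal G$ and $P$. Let $\phi$ clip real numbers to $[-\beta,\beta]$, so that $|t-\phi(t)|\le t^2/(4\beta)$. The matrix $R=S-1_{\mathcal G}\phi(S)$ satisfies

$$\mathbb ER^2\preceq I/16+I/8\preceq I/4.$$

By (11), the family $Z'_\gamma=2\,\mathbb E\,\xi_\gamma R$ is admissible, and

$$Z_\gamma=\mathbb E\big[\xi_\gamma1_{\mathcal G}\phi(S)\big]+\tfrac12Z'_\gamma.$$

Repeating this step produces sums $S_0=S,S_1,S_2,\dots$ with admissible coefficients. Set

$$W=\frac{1_{\mathcal G}}{2\beta}\sum_{t\ge0}2^{-t}\phi(S_t),\qquad P=\frac{1_{\mathcal G}}{2\beta}\sum_{t\ge0}2^{-t}|\phi(S_t)|.$$

Then $\pm W\preceq P\preceq I$ and $\mathbb E\,\xi_\gamma W=Z_\gamma/(2\beta)$. For a unit vector $x$, we have $\langle x,|\phi(S_t)|x\rangle\le\|S_tx\|$, whose conditional expectation is at most $\kappa$. This gives the last claim. ∎

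#### 3) Proof of Lemma 6

Let $Y={\rm sgn}(M)$ and $Y'=(I-P)Y(I-P)$. Since $0\preceq P\preceq I$, we have $\pm Y'\preceq(I-P)^2\preceq I-P$. Hence $\|Y'\pm W\|\le1$, and by duality the left side of the claim is at least $\langle Y',M\rangle+\langle W,H\rangle$. Moreover,

$$\langle Y',M\rangle=\|M\|_*-2\,{\rm tr}(P|M|)+{\rm tr}(PYPM).$$

Computing in an eigenbasis of $M$ gives $|{\rm tr}(PYPM)|\le{\rm tr}(P^2|M|)\le{\rm tr}(P|M|)$. ∎

## Appendix C. The Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* The lower bound follows from Theorem 2. For the upper bound, a balanced partition has $N'\ge s/8\ge2r$ arcs. The $N'\times r$ Gaussian matrix of arc values has least singular value at least $\sqrt{N'}-\sqrt r-t$ with probability at least $1-e^{-t^2/2}$ [21]. Hence $U^TU\succeq cnI$ with probability at least $1-e^{-cs}$, where $s\ge n^{2/3}$.

Also $\max_i\|U_i\|^2\le Cr\ell$ with probability at least $1-n^{-10}$. So Assumption 2 holds with $\mu=C\ell$, and Theorem 1 applies conditionally on $U$. If $n$ is bounded, or if (5) asks for more than $nd$ entries, take $p=1$. ∎

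*Proof of Proposition 1(a).* If $X_0$ is a minimizer, some subgradient $\Lambda$ is supported on $\Omega$. Every subgradient satisfies $\Lambda P_V=\Phi:=\sum_kA_k^T\Psi_k$, where $\Psi_k$ is the polar factor of $A_kX_0$. Since $\langle\Phi,X_0\rangle>0$, the matrix $\Phi$ has a first nonzero row $i$.

By rotation invariance, given $i$, $P_V$ and $\Omega$, the direction of $\Phi_i$ is uniform in the range of $P_V$. But $\Phi_i^T$ must lie in the span of $\{P_Ve_j:(i,j)\in\Omega\}$. This has probability zero unless row $i$ has at least $r$ observations. Since $i$ is independent of $\Omega$, Markov's inequality bounds the probability of that event by $pd/r=m/(rn)$. ∎

*Proof of Proposition 1(b).* We may assume $p\le1/2$. Let $f$ be the regularizer (1), and let $\tau=d$ or $\tau=\sqrt d$ for the two choices of TV. As in (15), $\mathbb Ef(X_0)\le2\,\mathbb Ef(\mathcal RX_0)$. Second moments give

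$$\mathbb Ef(\mathcal RX_0)\le C\sqrt p\,(d\sqrt n+\beta n\tau).$$

On the other hand, $\mathbb E\|X_0\|_{\rm TV}\ge cs\tau$ and $\mathbb E\|X_0\|\le\mathbb E\|U\|\,\mathbb E\|V\|\le C\sqrt{nd/r}$. By (13) and Cauchy–Schwarz,

$$cnd\le(\mathbb E\|X_0\|_F)^2\le\mathbb E\|X_0\|_*\,\mathbb E\|X_0\|,$$

so $\mathbb E\|X_0\|_*\ge c\sqrt{rnd}$. Therefore $\sqrt p\ge c\min\{\sqrt{r/d},1/L\}=c\sqrt{r/d}$. ∎

## References

[1] J. Peng, Y. Luo, X. Cao, S. Xu, and D. Meng, "Beyond low-rankness: Guaranteed matrix recovery via modified nuclear norm," arXiv:2507.18327, 2025.

[2] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, vol. 9, 2009.

[3] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] H. Yan et al., "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894, 2026.

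[5] E. Hariri, "Optimal matrix completion," arXiv:2611.40571, 2026.

[6] W. He, H. Zhang, L. Zhang, and H. Shen, "Total-variation-regularized low-rank matrix factorization for hyperspectral image restoration," *IEEE Trans. Geosci. Remote Sens.*, vol. 54, 2016.

[7] J. Peng, Y. Wang, H. Zhang, J. Wang, and D. Meng, "Exact decomposition of joint low rankness and local smoothness plus sparse matrices," arXiv:2201.12592, 2022.

[8] H. Wang, J. Peng, W. Qin, J. Wang, and D. Meng, "Guaranteed tensor recovery fused low-rankness and smoothness," arXiv:2302.02155, 2023.

[9] E. Richard, F. Bach, and J.-P. Vert, "Intersecting singularities for multi-structured estimation," in *Proc. ICML*, 2013.

[10] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[11] M. Kliesch, S. J. Szarek, and P. Jung, "Simultaneous structures in convex signal recovery – revisiting the convex combination of norms," arXiv:1904.07893, 2019.

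[12] V. Koltchinskii and P. Rangel, "Low rank estimation of smooth kernels on graphs," *Ann. Statist.*, vol. 41, 2013.

[13] N. Rao, H.-F. Yu, P. Ravikumar, and I. S. Dhillon, "Collaborative filtering with graph information: Consistency and scalable methods," in *Proc. NIPS*, 2015.

[14] K. Bleakley and J.-P. Vert, "The group fused Lasso for multiple change-point detection," arXiv:1106.4199, 2011.

[15] M. Genzel, M. März, and R. Seidel, "Compressed sensing with 1D total variation: Breaking sample complexity barriers via non-uniform recovery," *Inf. Inference*, vol. 11, 2022.

[16] Y. Chen, S. Bhojanapalli, S. Sanghavi, and R. Ward, "Completing any low-rank matrix, provably," *J. Mach. Learn. Res.*, vol. 16, 2015.

[17] U. Haagerup and M. Musat, "On the best constants in noncommutative Khintchine-type inequalities," *J. Funct. Anal.*, vol. 250, 2007.

[18] F. Lust-Piquard and G. Pisier, "Non commutative Khintchine and Paley inequalities," *Ark. Mat.*, vol. 29, 1991.

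[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[20] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[21] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
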